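\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\vv}{\vec{v}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Sharp $\sqrt2$ Threshold for Jointly Stable Combinatorial Auctions
with Subadditive Bidders and Demand Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
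Fikioris and Fotakis call a Combinatorial Auction (CA) $\gamma$-stable if its optimal allocation survives the inflation, by a factor $\gamma$, of one bidder's value for one item. They solve $2$-stable CAs with subadditive bidders. We ask which factor suffices if the optimum survives any set of these inflations at once, a stronger requirement that we call \emph{joint} stability. The answer is $\sqrt2$. For any number of subadditive bidders, we compute the optimum of a jointly $\sqrt2$-stable CA in deterministic polynomial time with value and demand queries. For every fixed $\gamma<\sqrt2$, this task takes exponential communication, even for two XOS bidders and randomized protocols. We also give efficiently computable, non-negative and individually rational payments that make truthful answering an ex-post equilibrium whenever the true profile is subadditive and jointly $\sqrt2$-stable. The algorithm succeeds in a range where optimality cannot be certified: for every fixed $\gamma<2$, jointly $\gamma$-stable XOS profiles may have no Walrasian equilibrium, and certificates of optimality that the bidders check separately need exponential length.

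\medskip\noindent{\bf Keywords:} Combinatorial Auctions, Perturbation Stability, Subadditive Valuations, Communication Complexity, Contention Resolution
\end{abstract}

\section{Introduction}
\label{s:intro}

A Combinatorial Auction (CA) divides a set $M$ of $m$ items among $n\ge2$ bidders. Bidder $i$ has a non-decreasing \emph{valuation} $v_i:2^M\to\reals_{\ge0}$ with $v_i(\emptyset)=0$. An \emph{allocation} is a partition $\cS=(S_1,\ldots,S_n)$ of $M$, and we look for one of maximum \emph{social welfare} $\sw(\cS)=\sum_i v_i(S_i)$.

A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is \emph{XOS} if it is a maximum of non-negative additive functions, and \emph{submodular} if $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$ for all $S,T$. Each of these three classes contains the next. Algorithms learn about valuations by asking queries. A \emph{value query} returns $v_i(S)$ for a given bundle $S$. A \emph{demand query} posts item prices $p_j\ge0$ and returns a bundle that maximizes $v_i(S)-\sum_{j\in S}p_j$.

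In the worst case, polynomially many demand queries yield half of the optimal welfare for subadditive bidders \cite{Feige}. Any better constant takes exponential communication, already for two bidders \cite{EFNTW}. So finding the exact optimum requires an assumption on the instance.

\subsection{Joint Perturbations in Combinatorial Auctions}

Fikioris and Fotakis \cite{FF} proposed such an assumption, motivated by the endowment effect. Their $\gamma$-perturbation picks a bidder $i$ and an item $j$, and adds $(\gamma-1)v_i(\{j\})$ to $i$'s value for each bundle containing $j$. A CA is \emph{$\gamma$-stable} if it has a unique optimum that stays the unique optimum after any one perturbation. They proved that for $2$-stable subadditive valuations, it is optimal to give each item to the bidder with the highest singleton value. They also proved that below $2$, exponentially many value queries are needed.

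Their definition changes one number at a time. The original definition of stability, due to Bilu and Linial \cite{BL}, lets all the weights of an instance change together. Simultaneous changes are also natural in auctions: when an auction is repeated, all previous winners become attached to their items, and errors of estimation affect many values at once. We therefore ask:
\begin{quote}
\emph{If the optimum survives the perturbations of \cite{FF} when they are applied together, how small a factor $\gamma$ suffices to find it, and to support it with payments?}
\end{quote}

\begin{definition}\label{def:joint}
Let $\gamma\ge1$, and let $P\subseteq[n]\times M$ be a set of bidder--item pairs. The \emph{$\gamma$-perturbation of $\vv=(v_1,\ldots,v_n)$ on $P$} is the profile
\[
 v_i^P(S)=v_i(S)+(\gamma-1)\sum_{j\in S:\,(i,j)\in P}v_i(\{j\}).
\]
The profile $\vv$ is \emph{jointly $\gamma$-stable} if one and the same allocation is the unique optimum of $\vv^P$ for every $P$. It is \emph{$(\gamma,\kappa)$-stable} if this holds for every $P$ with $|P|\le\kappa$.
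\end{definition}

The notion of \cite{FF} is $(\gamma,1)$-stability. For the same $\gamma$, joint stability is the stronger assumption. The next two examples show that joint $\sqrt2$-stability and $2$-stability are incomparable.

\begin{example}\label{ex:two}
Alice is unit-demand and values items $a$ and $b$ at $3$ and $2$. Bob wants only $b$, and values it at $1$. The optimum gives $a$ to Alice and $b$ to Bob, with welfare $4$. Its closest competitor gives both items to Alice, and is worth $3+2(\gamma-1)$ once her value for $b$ is inflated. So the CA is jointly $\gamma$-stable exactly for $\gamma<3/2$, and it is not $2$-stable. Note that $b$ does not go to its highest bidder.\qed
\end{example}

\begin{example}
Place $n$ unit-demand bidders and $n$ items on a cycle. Bidder $i$ values item $i$ at $1+\varepsilon$, item $i+1$ at $1$, and all other items at $0$. A suboptimal allocation either leaves a bidder with value $0$ or shifts all the items, so it loses at least $\min\{1+\varepsilon,n\varepsilon\}$. Hence the CA is $2$-stable if $n\varepsilon>1$. The shift shows that it is not jointly $(1+\varepsilon)$-stable.\qed
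\end{example}

\subsection{Contributions}

Our main result determines the threshold for XOS and for subadditive valuations. On the positive side, the optimum of a jointly $\sqrt2$-stable subadditive CA can be computed in deterministic polynomial time with value and demand queries (Theorem~\ref{thm:alg}). On the negative side, for every fixed $\gamma<\sqrt2$, finding it takes $2^{\Omega(m)}$ bits of randomized communication, even with two XOS bidders (Theorem~\ref{thm:lower}). Thus the threshold is the same for two XOS bidders as for arbitrarily many subadditive bidders.

To go below $2$ with XOS bidders, both joint stability and queries stronger than value queries are needed (Theorem~\ref{thm:both}). For $\gamma<2$, solving $(\gamma,m/5)$-stable CAs takes exponential communication, and solving jointly $\gamma$-stable CAs takes exponentially many value queries. In particular, under the definition of \cite{FF}, no kind of query with short answers improves their factor $2$ for subadditive bidders.

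The usual way to solve stable instances is to show that a convex relaxation is integral. For jointly stable subadditive CAs, this works at $\gamma=2$, where a Walrasian equilibrium exists, and fails for every $\gamma<2$ (Theorem~\ref{thm:we}). In fact, below $2$, optimality has no short certificates that two XOS bidders can check separately (Theorem~\ref{thm:cert}). Our algorithm only \emph{locates} the optimum. Given any other fractional allocation, it finds a hyperplane through that point with the optimum on a known side. The validity of the hyperplane reduces to a contention resolution inequality for a single item (Lemma~\ref{lem:random}), and this is where $\sqrt2$ appears.

Finally, we turn to incentives. As observed in \cite{FF}, stability does not make VCG payments computable, because deleting a bidder can destroy it. We show that a jointly $\sqrt2$-stable subadditive market does have a Walrasian equilibrium once the winners' values for their own items are inflated by $\sqrt2$ (Theorem~\ref{thm:endowed}). Fractional VCG payments in this endowed market give a polynomial-time mechanism that is optimal, ex-post incentive compatible and individually rational on all such profiles, with non-negative payments (Theorem~\ref{thm:mech}).

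Our lower bounds use XOS valuations, so we do not determine the threshold for submodular bidders. We also do not obtain dominant strategies below $\gamma=2$.

\subsection{Previous Work}

The closest work is \cite{FF}. Besides the results above, it shows that for $2$-stable \emph{submodular} valuations, a Walrasian equilibrium exists and parallel second-price auctions are optimal and ex-post incentive compatible. Earlier, Chatziafratis, Roughgarden and Vondr\'ak \cite{CRV} defined stability for monotone submodular functions. They proved that greedy and local search solve $2$-stable instances over a matroid, which covers submodular welfare. Their perturbations raise each marginal value of an element by at most $\gamma-1$ times its singleton value, as ours do. They also require that no set's value grows by more than a factor $\gamma$, which we do not. On submodular profiles, joint stability implies their notion. We know of no earlier exact algorithm for XOS or subadditive bidders with a stability factor below $2$.

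Applying stability to the output of a randomized rounding is an idea of Makarychev, Makarychev and Vijayaraghavan \cite{MMV}, who use it to prove that relaxations are integral. Our single-item rules modify the fair contention resolution of Feige and Vondr\'ak \cite{FV}. Our cutting planes say that the optimum is a strict solution of a Minty variational inequality. Anagnostides et al.\ \cite{AFSZ} study ellipsoid methods under the Minty condition in general. Since our target is a $0/1$ point, the classical machinery of \cite{GLS} is enough for us.

Communication lower bounds for CAs, and the use of demand queries to solve the configuration LP, go back to Nisan and Segal \cite{NS}. Encoding set disjointness in XOS clauses is standard \cite{DNS}, as is hiding a random partition from value queries \cite{MSV}. What we add to these constructions is a choice of sets and weights that makes them stable.

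Walrasian equilibria of endowed markets were introduced by Babaioff, Dobzinski and Oren \cite{BDO}, and generalized by Ezra, Feldman and Friedler \cite{EFF}. Our endowment is additive over items, and so differs from that of \cite{BDO}. Fractional VCG payments were used by Lavi and Swamy \cite{LS} to design randomized approximation mechanisms.

\section{Notation and Preliminaries}
\label{s:prelims}

Throughout, $\delta=\gamma-1$, and $\cO=(O_1,\ldots,O_n)$ is the optimal allocation. The \emph{owner} of an item is the bidder who gets it in $\cO$. We write $v_i(j)$ for $v_i(\{j\})$, and $p(S)=\sum_{j\in S}p_j$. We let $\ell$ be the $n\times m$ matrix of singleton values, and define
\[
 \ell_i(S)=\sum_{j\in S}v_i(j),\qquad \Lambda(\cT)=\sum_i\ell_i(T_i\setminus O_i).
\]
The set of \emph{fractional allocations} is $Q=\{z\in\reals_{\ge0}^{n\times m}:\sum_i z_{ij}=1\text{ for all }j\}$, and $\chi\in Q$ is the incidence matrix of $\cO$. Inner products of matrices are entrywise.

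In algorithmic statements, values are integers bounded by a known $U\ge1$, and ``polynomial'' means polynomial in $n$, $m$ and $\log U$. Demand queries may use negative prices: by monotonicity, it suffices to replace these prices by $0$ and add the corresponding items to the answer. In lower bounds, the constants in $\Omega(\cdot)$ may depend on $\gamma$. A maximum over the empty set is $0$.

An allocation $\cS$ and prices $p\ge0$ form a \emph{Walrasian equilibrium} if each $S_i$ maximizes $v_i(S)-p(S)$. The \emph{configuration LP} chooses a distribution of a random bundle $B_i$ for each bidder. It maximizes $\sum_i\E v_i(B_i)$ subject to $\sum_i\Pr[j\in B_i]\le1$ for every item $j$. By monotonicity, some optimal solution makes all these constraints tight.

Following \cite{FF}, a mechanism is \emph{ex-post incentive compatible} (EPIC) on a class of profiles if, for every true profile in the class, truthful answering is a Nash equilibrium and gives everyone non-negative utility. Utilities are quasi-linear. Deviations are unrestricted, so they need not be consistent with a stable profile.

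We use three known results.

\begin{fact}[{\cite[Sections 6.4 and 6.5]{GLS}}]\label{f:gls}
Suppose that a non-empty polyhedron can be described by inequalities of known encoding length, and is given by a strong separation oracle. In oracle-polynomial time one can {\rm(a)} find a point in it, and {\rm(b)} if the oracle returns inequalities of that description, find optimal primal and dual solutions for any linear objective with a finite optimum.
\end{fact}

In particular, value and demand queries solve the configuration LP in polynomial time, because they provide a separation oracle for its dual \cite{NS}.

\begin{fact}[\cite{BM}]\label{f:bm}
An allocation is part of a Walrasian equilibrium if and only if it is an optimal solution of the configuration LP.
\end{fact}

\begin{fact}[\cite{KS,Raz}]\label{f:disj}
Let Alice hold $I\subseteq[K]$ and Bob hold $J\subseteq[K]$, with $|I\cap J|\le1$. Deciding whether $I\cap J=\emptyset$ with error at most $1/3$ takes $\Omega(K)$ bits of communication.
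\end{fact}

\noindent{\bf Properties of Jointly Stable Valuations.}
Joint stability amounts to one inequality for each competing allocation.

\begin{lemma}\label{lem:stable}
A profile is jointly $\gamma$-stable with optimum $\cO$ if and only if every allocation $\cT\ne\cO$ satisfies
\begin{equation}\label{eq:stable}
 \sw(\cO)>\sw(\cT)+\delta\,\Lambda(\cT).
\end{equation}
\end{lemma}

\begin{proof}
Perturbing on $P$ adds $\delta\sum_{(i,j)\in P}v_i(j)\big(\ind{j\in T_i}-\ind{j\in O_i}\big)$ to $\sw(\cT)-\sw(\cO)$. This is largest for $P=\{(i,j):j\in T_i\setminus O_i\}$, where it equals $\delta\Lambda(\cT)$.
\end{proof}

Hence joint stability is preserved when $\gamma$ decreases. The lemma also lets us avoid irrational numbers. Suppose that an integer profile is jointly $\sqrt2$-stable, and let $\cT\neq\cO$. The integers $\Delta=\sw(\cO)-\sw(\cT)$ and $\Lambda=\Lambda(\cT)\le mU$ satisfy $\Delta+\Lambda>\sqrt2\Lambda$, and so $(\Delta+\Lambda)^2\ge2\Lambda^2+1$. Therefore the profile is also jointly $\gamma$-stable whenever
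\begin{equation}\label{eq:rational}
 2<\gamma^2<2+(mU)^{-2}.
\end{equation}
There is a rational $\gamma$ with $O(\log(mU)+1)$ bits in this range.

\section{Social Welfare Maximization for Jointly Stable Valuations}
\label{s:welfare}

\subsection{An Algorithm for Stability $\sqrt2$}

The algorithm associates two matrices with a fractional allocation $z\in Q$. The first is a matrix $p$ of personalized prices. For each bidder $i$, consider the dual pair of linear programs
\begin{equation}\label{eq:closure}
\begin{aligned}
 &\max\big\{\E v_i(B_i)\;:\;\Pr[j\in B_i]=z_{ij}\text{ for all }j\big\}\\
 &\qquad=\min\Big\{u_i+\sum_j p_{ij}z_{ij}\;:\;u_i+\sum_{j\in S}p_{ij}\ge v_i(S)\text{ for all }S\subseteq M\Big\}.
\end{aligned}
\end{equation}
The maximum is over distributions of a bundle $B_i$, and $u_i,p_{ij}$ may have either sign. A demand query and a value query separate over the second program. So Fact~\ref{f:gls}(b) gives optimal prices $p_{ij}$ in polynomial time.

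The second matrix depends only on singleton values. Let $x$ be a probability vector on $[n]$ and let $a\in\reals^n_{\ge0}$. Let $R\subseteq[n]$ contain each $k$ independently with probability $x_k$, and define
\begin{equation}\label{eq:H}
 H_i(x,a)=\E\max_{k\in[n]}\;a_k\big(\ind{k\in R}+\delta\,\ind{k\ne i}\big).
\end{equation}
One should think of an item with owner $i$ that is requested by the bidders in $R$. Giving it to $k$ earns $a_k$ if $k$ requested it, and a further $\delta a_k$ if $k$ is not its owner. We let $h_{ij}(z)=H_i(x,a)$, where $x$ and $a$ are the $j$-th columns of $z$ and $\ell$. This is the expected maximum of $n$ independent two-valued random variables. It can be computed exactly in polynomial time by multiplying their distribution functions.

\begin{algorithm}[t]
\caption{Algorithm for Jointly $\sqrt2$-Stable Subadditive Valuations}
\label{alg:main}
\DontPrintSemicolon
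\SetKwInOut{Input}{Input}
\Input{The bound $U$, and value and demand oracles for $v_1,\ldots,v_n$.}
\smallskip
Fix a rational $\gamma$ satisfying \eqref{eq:rational}, and query all singleton values.\;
Run the algorithm of Fact~\ref{f:gls}(a), up to its time bound, for an unknown polytope that consists of a single $0/1$ point of $\reals^{n\times m}$.\;
\ForEach{point $z$ that it submits to the separation oracle}{
  \eIf{$z\notin Q$}{
    Answer with a constraint of $Q$ that $z$ violates.\;
  }{
    Compute $p$ from \eqref{eq:closure} and $h(z)$ from \eqref{eq:H}.\;
    Answer that the polytope lies in $\{z':\ip{p-h(z)}{z'-z}>0\}$.\;
  }
}
Among the allocations that were submitted or output, return one of largest welfare (or a fixed allocation, if there are none).\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\vv$ be a jointly $\sqrt2$-stable profile of subadditive valuations. Then Algorithm~\ref{alg:main} returns the optimal allocation in polynomial time, using value and demand queries.
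\end{theorem}

The proof needs two lemmas. The first turns possibly overlapping random bundles into an allocation, and applies stability to it. This rounding depends on $\cO$, which is harmless because only the analysis uses it.

\begin{lemma}\label{lem:round}
Let $\vv$ be subadditive and jointly $\gamma$-stable, let $z\in Q$, and let $B_1,\ldots,B_n$ be random bundles with $\Pr[j\in B_i]=z_{ij}$. Then
\[
 \sw(\cO)\;\ge\;\sum_i\E v_i(B_i)-\ip{\ell}{z}+\ip{h(z)}{\chi},
\]
and the inequality is strict if $z\ne\chi$.
\end{lemma}

\begin{proof}
Draw the bundles independently. Give each item $j$ to a bidder $k$ of maximum score
\[
 s_{kj}=v_k(j)\big(\ind{j\in B_k}+\delta\,\ind{j\notin O_k}\big),
\]
breaking ties against its owner. Call the resulting allocation $\cT$. By monotonicity and subadditivity,
\[
 v_i(T_i)\ge v_i(B_i\cap T_i)\ge v_i(B_i)-\ell_i(B_i\setminus T_i)=v_i(B_i)-\ell_i(B_i)+\ell_i(B_i\cap T_i).
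\]
Summing over $i$ and using Lemma~\ref{lem:stable}, we get
\begin{equation}\label{eq:round}
 \sw(\cO)\;\ge\;\sw(\cT)+\delta\Lambda(\cT)\;\ge\;\sum_i\big(v_i(B_i)-\ell_i(B_i)\big)+\sum_j\max_k s_{kj}.
\end{equation}
For $j\in O_i$ we have $\E\max_k s_{kj}=h_{ij}(z)$. Taking expectations gives the inequality of the lemma.

If $z\ne\chi$, then $z_{ij}<1$ for some $i$ and some $j\in O_i$. With positive probability $j\notin B_i$. Then $s_{ij}=0$, so $j$ goes to another bidder. In that event $\cT\ne\cO$, and the first inequality in \eqref{eq:round} is strict.
\end{proof}

The second lemma is the core of the argument. Suppose that the owner of an item is drawn with the same probabilities as the requests. Then the gain from misplacing the item pays for all collisions among the requests.

\begin{lemma}[Random Owner]\label{lem:random}
If $\gamma\ge\sqrt2$, then $\sum_i x_iH_i(x,a)\ge\sum_k x_ka_k$ for every probability vector $x$ and every $a\in\reals^n_{\ge0}$.
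\end{lemma}

\begin{proof}
Since $H_i$ is non-decreasing in $\delta$, we may take $\gamma=\sqrt2$. Then $\gamma(1-\delta)=1-\delta^2=2\delta$.

Draw an owner $o$ from $x$, independently of $R$, and select a winner as follows.
\begin{itemize}
\item If $R=\emptyset$, each $k\ne o$ wins with probability $x_k/(1-x_o)$.
\item If $R=\{o\}$, then $o$ wins.
\item If $R=\{o,k\}$ with $k\ne o$, then $o$ wins with probability $1-\delta$, and $k$ wins otherwise.
\item In all other cases, a uniformly random member of $R\setminus\{o\}$ wins.
\end{itemize}
The winner $k$ gets the reward $\ind{k\in R}+\delta\,\ind{k\ne o}$, and everyone else gets $0$. The maximum in \eqref{eq:H} is at least the winner's term. So it suffices to show that every $k$ has expected reward at least $x_k$.

Fix $k$ with $x_k>0$. Let $N=|R\setminus\{k\}|$ and $y=1-x_k=\E N$. Let $q_0$, $q_1$ and $q_2$ be the probabilities of $N=0$, $N=1$ and $N\ge2$. There are three ways for $k$ to win.

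\smallskip\noindent\emph{As the owner, with reward $1$.} This has probability $x_k^2\big(q_0+(1-\delta)q_1\big)$.

\smallskip\noindent\emph{With $R=\emptyset$ and reward $\delta$.} This has probability
\[
 yq_0\sum_{i\ne k}x_i\,\frac{x_k}{1-x_i}=x_k\,yq_1.
\]

\noindent\emph{As a requesting non-owner, with reward $\gamma$.} Suppose first that the winner were uniform in $R\setminus\{o\}$ whenever this set is non-empty. With the convention $0/0=0$, the probability would be
\[
 x_k\sum_{i\ne k}x_i\E\frac1{1+|R\setminus\{i,k\}|}
 =x_k\sum_{i\ne k}\E\frac{\ind{i\in R}}{N}=x_k(1-q_0).
\]
The third rule reduces this by $1-\delta$ times
\[
 \Pr\big[o\ne k,\ R=\{o,k\}\big]=x_k\sum_{i\ne k}x_i^2\prod_{t\ne i,k}(1-x_t)=x_k(q_1-yq_0),
\]
where the last step uses $x_i^2=x_i-x_i(1-x_i)$.

\smallskip
Adding the three contributions, and using $\gamma(1-\delta)=2\delta$, the expected reward of $k$ is $x_kg$, where
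\begin{align*}
 g&=(1-y)\big(q_0+(1-\delta)q_1\big)+\delta yq_1+(1+\delta)(1-q_0)-2\delta(q_1-yq_0)\\
  &=1+\delta(1-q_0-q_1)-(1-2\delta)\big(y(q_0+q_1)-q_1\big)\\
  &=1+\delta q_2-(1-2\delta)\big(y-q_1-yq_2\big).
\end{align*}
Now $y-q_1=\E\big[N\,\ind{N\ge2}\big]\le(2+y)q_2$. To see this, inspect the bidders other than $k$ in a fixed order, and stop at the second member of $R$. By independence, the uninspected bidders add at most $y$ to $N$ in conditional expectation. Since $2/5<\delta<1/2$, we conclude that
\[
 g\ge1+\delta q_2-2(1-2\delta)q_2=1+(5\delta-2)q_2\ge1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By \eqref{eq:rational}, the profile is jointly $\gamma$-stable for the $\gamma>\sqrt2$ that the algorithm uses. Let $z\in Q$ with $z\ne\chi$, and let $B_i$ and $(u_i,p_i)$ be optimal in \eqref{eq:closure}. The constraint for $S=O_i$ and the equality in \eqref{eq:closure} give
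\[
 \sw(\cO)\le\sum_iu_i+\ip{p}{\chi}=\sum_i\E v_i(B_i)+\ip{p}{\chi-z}.
\]
Lemma~\ref{lem:random}, applied to each item, gives $\ip{h(z)}{z}\ge\ip{\ell}{z}$. Together with Lemma~\ref{lem:round}, this yields
\[
 \sw(\cO)>\sum_i\E v_i(B_i)+\ip{h(z)}{\chi-z}.
\]
Comparing the two bounds, we get $\ip{p-h(z)}{\chi-z}>0$.

So at every point other than $\chi$, the answers of Algorithm~\ref{alg:main} are those of a strong separation oracle for the polytope $\{\chi\}$. Each answer is computed in time polynomial in $n$, $m$, $\log U$ and the encoding length of $z$. If $\chi$ is never submitted, all answers are correct, and the algorithm of Fact~\ref{f:gls}(a) outputs $\chi$ within its time bound. Thus $\cO$ is always among the allocations compared in the last step. It is returned because it is the unique optimum.
\end{proof}

\subsection{Lower Bounds}

We next show that the constant $\sqrt2$ cannot be improved, whatever queries are allowed.

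\begin{theorem}\label{thm:lower}
Fix $1\le\gamma<\sqrt2$. Any randomized protocol that finds the optimum with probability at least $2/3$ on every jointly $\gamma$-stable profile of two XOS bidders communicates $2^{\Omega(m)}$ bits.
\end{theorem}

The clauses of the XOS valuations come from a standard family of almost disjoint sets.

\begin{proposition}\label{prop:code}
Fix $\eta\in(0,1)$. For all large $m$, there are $K=2^{\Omega(m)}$ sets $X_1,\ldots,X_K\subseteq M$ of a common size $r$, with $r=\Omega(m)$ and $r\le m/2$, such that $|X_s\cap X_t|\le\eta r$ for all $s\ne t$.
\end{proposition}

\begin{proof}
Take $r=\lfloor m/b\rfloor$ disjoint blocks of $b=\lceil2/\eta\rceil$ items. Let each set contain one uniformly random item from each block. By Hoeffding's inequality, two sets share more than $\eta r$ items with probability at most $e^{-\eta^2r/2}$. A union bound allows $K=\lfloor e^{\eta^2r/4}\rfloor$.
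\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By increasing $\gamma$ slightly, we may assume that it is rational, so the values below scale to integers of size $O(m)$. Apply Proposition~\ref{prop:code} with $\eta=(2-\gamma^2)/4$. Given $I,J\subseteq[K]$, let Alice and Bob have the XOS valuations
\[
 v_A(S)=\max_{s\in I}|S\cap X_s|,\qquad v_B(S)=\gamma\max_{t\in J}|S\setminus X_t|.
\]
We claim that if $I\cap J=\{u\}$, the profile is jointly $\gamma$-stable with optimum $\cO=(X_u,M\setminus X_u)$.

Assign a \emph{budget} of $1$ to each item of $X_u$, and of $\gamma$ to each other item. The budgets sum to $\sw(\cO)$. Let $\cT\ne\cO$, and let $s\in I$ and $t\in J$ attain $v_A(T_A)$ and $v_B(T_B)$. Singleton values are at most $1$ for Alice and at most $\gamma$ for Bob. Hence $\sw(\cT)+\delta\Lambda(\cT)\le\sum_jc_j$, where
\[
 c_j=\begin{cases}
 \ind{j\in X_s}+\delta\,\ind{j\notin X_u},&\text{if }j\in T_A,\\
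 \gamma\,\ind{j\notin X_t}+\gamma\delta\,\ind{j\in X_u},&\text{if }j\in T_B.
 \end{cases}
\]
An item outside $X_u$ has $c_j\le\gamma$, so it never exceeds its budget. We distinguish two cases.
\begin{itemize}
\item Let $t\ne u$. Then $t\notin I$, so $s\ne t$. An item of $X_u$ has $c_j\le\gamma+\gamma\delta=\gamma^2$, and exceeds its budget by at most $\gamma^2-1$. An item of $X_t\setminus(X_u\cup X_s)$ has $c_j\le\delta$, and is below its budget by at least $1$. There are at least $(1-2\eta)r$ such items. Therefore $\sum_jc_j-\sw(\cO)\le(\gamma^2-2+2\eta)r<0$.
\item Let $t=u$. Since $\gamma\delta<1$, no item exceeds its budget. If $s\ne u$, every item of the non-empty set $X_u\setminus X_s$ is strictly below its budget. If $s=u$, the same is true of every item on which $\cT$ and $\cO$ differ.
\end{itemize}
So \eqref{eq:stable} holds in both cases, which proves the claim.

A protocol of cost $C$ for the auction now solves the problem of Fact~\ref{f:disj}. The players run it for at most $C$ bits. They declare an intersection exactly when Alice's bundle equals $X_u$ for some $u\in I\cap J$, which they check with $O(m)$ more bits. They never err on disjoint inputs, and they succeed with probability at least $2/3$ otherwise. Hence $C+O(m)=\Omega(K)$.
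\end{proof}

The threshold returns to $2$ if we limit the number of perturbed pairs, or if we allow only value queries. The proof is in Appendix~\ref{app:both}.

\begin{theorem}\label{thm:both}
Fix $1\le\gamma<2$, and consider randomized algorithms that find the optimum with probability at least $2/3$.
\begin{enumerate}
\item[{\rm(a)}] On $(\gamma,m/5)$-stable profiles of two XOS bidders, they need $2^{\Omega(m)}$ bits of communication.
\item[{\rm(b)}] On jointly $\gamma$-stable profiles of $n$ XOS bidders, for any fixed $n>3/(2-\gamma)$, they need $2^{\Omega(m)}$ queries if they use only value queries.
\end{enumerate}
\end{theorem}

\section{Walrasian Equilibria and Certificates of Optimality}
\label{s:walras}

Under single perturbations, no amount of stability guarantees a Walrasian equilibrium for XOS bidders \cite{FF}. Under joint perturbations, the threshold is $2$.

\begin{theorem}\label{thm:we}
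Every jointly $2$-stable subadditive profile has a Walrasian equilibrium. For every $1\le\gamma<2$, some jointly $\gamma$-stable profile of two XOS bidders has none.
\end{theorem}

\begin{proof}
For $j\in O_i$, let $p_j=\max_{k\ne i}v_k(j)$. Given $S\subsetneq O_i$, move each $j\in O_i\setminus S$ to a bidder who attains $p_j$. Lemma~\ref{lem:stable} with $\delta=1$, and monotonicity for the other bidders, give
\begin{equation}\label{eq:keep}
 v_i(O_i)-v_i(S)>p(O_i\setminus S).
\end{equation}
So bidder $i$ prefers $O_i$ to all its subsets. For an arbitrary bundle $S$, subadditivity gives $v_i(S)\le v_i(S\cap O_i)+p(S\setminus O_i)$, so $S$ is no better than $S\cap O_i$. Thus $(\cO,p)$ is an equilibrium.

For the second claim, we adjust the example of \cite[Lemma~2]{FF}. Let $m>3/(2-\gamma)$. For $S\ne\emptyset$, let $v_A(S)=1$ and $v_B(S)=\max\{2|S|,m+2\}$. Let $\cO=(\emptyset,M)$, with welfare $2m$. If $\cT$ gives Alice $d\ge1$ items, then
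\[
 \sw(\cT)+\delta\Lambda(\cT)\le1+\delta d+\max\{2(m-d),m+2\}<2m.
\]
So the profile is jointly $\gamma$-stable. An equilibrium would have to use $\cO$. Since Alice buys nothing, every price would be at least $1$. But then Bob would prefer to keep a single item, losing $m-2$ in value and saving at least $m-1$.
\end{proof}

By Fact~\ref{f:bm}, the configuration LP can be fractional for every $\gamma<2$. The next result shows that the obstacle is not specific to this relaxation. A \emph{certificate} is a string shown to both bidders, each of whom accepts or rejects it based on their own valuation. Walrasian prices are one example.

\begin{theorem}\label{thm:cert}
Fix $1\le\gamma<2$, and consider a system of certificates for two XOS bidders. Suppose that both bidders accept a certificate only if $(\emptyset,M)$ is optimal, and that every jointly $\gamma$-stable profile with this optimum has a certificate that both accept. Then some certificate has $2^{\Omega(m)}$ bits.
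\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:code} with $\eta=(1-\delta)/2$, and take $m$ so large that $\eta r>1$. Let $\beta=(2m-r+1)/(m-r)$, so that $\beta\geq2$. For $I,J\subseteq[K]$, let
\[
 v_A(S)=\max_{s\in I}|S\cap X_s|,\qquad
 v_B(S)=\max\Big\{2|S|,\ \beta\max_{t\in J}|S\setminus X_t|\Big\}.
\]
The allocation $(\emptyset,M)$ has welfare $2m$. If $u\in I\cap J$, it is not optimal, because $(X_u,M\setminus X_u)$ has welfare at least $2m+1$.

Suppose that $I\cap J=\emptyset$. We check \eqref{eq:stable} for $\cO=(\emptyset,M)$. Let $\cT$ give Alice $d\ge1$ items. If Bob's value is $2|T_B|$, then $\sw(\cT)+\delta\Lambda(\cT)\le\gamma d+2(m-d)<2m$. Otherwise, Bob's value is attained by some $t\in J$. Each item outside $X_t$ then contributes at most $\max\{\gamma,\beta\}=\beta$. Since $t\notin I$, the items of $X_t$ contribute at most $(\eta+\delta)r$ in total. The sum is at most $2m-r+1+(\eta+\delta)r=2m+1-\eta r<2m$.

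So each of the $2^K$ profiles given by $(I,[K]\setminus I)$ has an accepted certificate. Suppose that $I\ne I'$ share one, where without loss of generality $I\not\subseteq I'$. Both bidders would also accept it on the intersecting pair $(I,[K]\setminus I')$, which is impossible. Hence there are $2^K$ distinct certificates.
\end{proof}

The transcript of a deterministic protocol is a certificate. So for $\gamma<2$, no deterministic protocol with polynomial communication can, on every XOS profile, either return an optimum or correctly report that the profile is not jointly $\gamma$-stable.

Item prices do exist at $\sqrt2$ if the winners are attached to their items. For an allocation $\cS$, define the \emph{endowed} valuations
\[
 v_i^{\cS}(B)=v_i(B)+\delta\,\ell_i(B\cap S_i).
\]
They form the $\gamma$-perturbation of $\vv$ on the pairs used by $\cS$.

\begin{theorem}\label{thm:endowed}
Let $\gamma\ge\sqrt2$, and let $\vv$ be subadditive and jointly $\gamma$-stable. Then $\cO$ is part of a Walrasian equilibrium of the endowed profile $\vv^{\cO}$.
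\end{theorem}

The proof uses a version of Lemma~\ref{lem:random} in which the owner is fixed and absorbs a bounded loss.

\begin{lemma}[Fixed Owner]\label{lem:fixed}
If $\gamma\ge\sqrt2$, then for every probability vector $x$, every $a\in\reals_{\ge0}^n$ and every $i$,
\[
 H_i(x,a)\ge\sum_kx_ka_k-a_i\min\{x_i,\ \delta(1-x_i)\}.
\]
\end{lemma}

\begin{proof}
Let $y=1-x_i$. If $y=0$, the claim is $H_i\ge a_i$, which is clear. Otherwise, let
\[
 \bar a=\frac1y\sum_{k\ne i}x_ka_k,\qquad \sigma=\max\{0,1-\gamma y\}=x_i-\min\{x_i,\delta y\}.
\]
We must show that $H_i\ge\sigma a_i+y\bar a$. Write $R'=R\setminus\{i\}$ and $q=\Pr[R'=\emptyset]$.

We first recall the fair contention resolution bound $\E\max_{k\in R'}a_k\ge(1-q)\bar a$ of \cite{FV}, with a short proof. For $D\subseteq[n]\setminus\{i\}$, let $f(D)=\Pr[R\cap D\ne\emptyset]$ and $x(D)=\sum_{k\in D}x_k$. Then $f(D)\ge\Pr[|R\cap D|=1]\ge x(D)(1-f(D))$. Adding $k$ to $D$ raises $f(D)$ by $x_k(1-f(D))$ and $x(D)$ by $x_k$, so it does not raise $f(D)/x(D)$. Hence $f(D)\ge x(D)(1-q)/y$. Integrating over the level sets $D=\{k\ne i:a_k>\tau\}$ gives the bound.

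It follows that the largest term with $k\ne i$ in \eqref{eq:H} has conditional mean at least $\gamma\bar a$ given $R'\ne\emptyset$. It is at least $\delta\bar a$ when $R'=\emptyset$.

Let $\sigma_0=\min\{\sigma,x_iq\}$. Using independent coins, select $i$ on a part of probability $\sigma_0$ of the event $\{i\in R,\ R'=\emptyset\}$, and on a part of probability $\sigma-\sigma_0$ of the event $\{i\in R,\ R'\ne\emptyset\}$. This is possible because $\sigma\le x_i$. In all other cases, select the best $k\ne i$. The event $i\in R$ is independent of $R'$, so $H_i\ge\sigma a_i+G\bar a$, where
\[
 G=\delta(q-\sigma_0)+\gamma(1-q-\sigma+\sigma_0)=\gamma(1-\sigma)-q+\sigma_0.
\]
It remains to show that $G\ge y$. If $\sigma_0<\sigma$, then $1-\sigma=\gamma y$ and $\sigma_0=x_iq$, so $G=(\gamma^2-q)y\ge y$. If $\sigma_0=\sigma$, then $G=\delta(1-\sigma)+(1-q)$. Here $1-\sigma\ge y$ and $1-q\ge1-e^{-y}\ge(1-1/e)y$. Since $\delta>1/e$, again $G\ge y$.
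\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endowed}]
Let $B_1,\ldots,B_n$ be random bundles with marginals $z\in Q$. Lemma~\ref{lem:round}, combined with Lemma~\ref{lem:fixed} for each item and its owner, gives
\begin{equation}\label{eq:frac}
 \sum_k\E v_k(B_k)\le\sw(\cO)+\sum_k\sum_{j\in O_k}v_k(j)\min\{z_{kj},\ \delta(1-z_{kj})\}.
\end{equation}
The double sum is at most $\delta\sum_k\E\ell_k(O_k\setminus B_k)$. Adding $\delta\sum_k\E\ell_k(O_k\cap B_k)$ to both sides, we get $\sum_k\E v_k^{\cO}(B_k)\le\sum_kv_k^{\cO}(O_k)$. So $\cO$ is optimal for the configuration LP of $\vv^{\cO}$, and Fact~\ref{f:bm} applies.
\end{proof}

\section{Mechanism Design for Jointly Stable Combinatorial Auctions}
\label{s:mech}

The VCG payment of bidder $i$ depends on the optimal welfare of the other bidders, who need not form a stable instance. We replace this quantity by a fractional optimum in the endowed market. For an allocation $\cS$, let $\LP_{-i}(\cS)$ be the value of the configuration LP for the valuations $(v_k^{\cS})_{k\ne i}$ on all of $M$. Bidder $i$ is charged
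\begin{equation}\label{eq:pay}
 \pi_i(\cS)=\LP_{-i}(\cS)-\sum_{k\ne i}v_k^{\cS}(S_k).
\end{equation}
Unlike in VCG, bidder $i$ can influence the first term, because it depends on $\cS$. We will see that he can gain at most $\delta\Lambda(\cS)$ in this way, and stability covers exactly this amount.

\begin{algorithm}[t]
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}
\caption{Endowed Fractional VCG}
\label{mech:main}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{The bound $U$, and value and demand oracles for $v_1,\ldots,v_n$.}
\smallskip
Run Algorithm~\ref{alg:main} to obtain an allocation $\cS$, and keep its value of $\gamma$.\;
For each $i$, compute $\pi_i(\cS)$ from \eqref{eq:pay}, using new queries to the bidders $k\ne i$ only.\;
If invalid answers prevent a step from finishing within its time bound, use a fixed allocation as $\cS$, or $0$ as the payment in question.\;
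Give $S_i$ to bidder $i$ and charge him $\pi_i(\cS)$.\;
\end{algorithm}

\begin{theorem}\label{thm:mech}
Mechanism~\ref{mech:main} runs in polynomial time with value and demand queries, and is EPIC on jointly $\sqrt2$-stable subadditive profiles. On these profiles, truthful answers lead to the optimal allocation and to payments $0\le\pi_i(\cO)\le v_i(O_i)$.
\end{theorem}

\begin{proof}
A demand query to $v_k^{\cS}$ is a demand query to $v_k$ in which the price of each $j\in S_k$ is lowered by $\delta v_k(j)$. So the payments can be computed in polynomial time. They are non-negative, because $(S_k)_{k\ne i}$ is feasible for the LP. Optimality is Theorem~\ref{thm:alg}.

Fix a bidder $i$, and assume that the others answer truthfully. Whatever $i$ does, the mechanism chooses some allocation $\cS$ and charges him $\pi_i(\cS)$. His utility is $\sw(\cS)-W_i(\cS)$, where
\[
 W_i(\cS)=\LP_{-i}(\cS)-\delta\sum_{k\ne i}\ell_k(S_k)
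 =\max\sum_{k\ne i}\E\big[v_k(B_k)-\delta\,\ell_k(S_k\setminus B_k)\big].
\]
The maximum is over the feasible solutions $(B_k)_{k\ne i}$ of the configuration LP, a set that does not depend on $\cS$. For every bundle $B$, we have $\ell_k(S_k\setminus B)\le\ell_k(O_k\setminus B)+\ell_k(S_k\setminus O_k)$. Therefore $W_i(\cS)\ge W_i(\cO)-\delta\Lambda(\cS)$. By Lemma~\ref{lem:stable} and \eqref{eq:rational},
\[
 \sw(\cS)-W_i(\cS)\le\sw(\cS)+\delta\Lambda(\cS)-W_i(\cO)\le\sw(\cO)-W_i(\cO).
\]
The right-hand side is his utility under truthful answers, so no deviation is profitable.

It remains to show that this utility is non-negative. Take a solution $(B_k)_{k\ne i}$ that attains $\LP_{-i}(\cO)$ with all item constraints tight, and put $B_i=\emptyset$. Its marginals $z$ lie in $Q$, and $z_{ij}=0$ for all $j$. So the terms with $k=i$ in the double sum of \eqref{eq:frac} vanish, and
\[
 \sum_{k\ne i}\E v_k(B_k)\le\sw(\cO)+\delta\sum_{k\ne i}\E\ell_k(O_k\setminus B_k).
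\]
This says that $W_i(\cO)\le\sw(\cO)$, or equivalently $\pi_i(\cO)\le v_i(O_i)$.
\end{proof}

By Theorem~\ref{thm:lower}, the constant $\sqrt2$ in Theorem~\ref{thm:mech} is best possible. At joint stability $2$, dominant strategies are available too. The Extended Parallel 2nd Price Auction of \cite{FF} offers each bidder the items on which he has the highest singleton bid, at the second highest bids, and it is dominant-strategy truthful for subadditive bidders. On a jointly $2$-stable subadditive profile, \eqref{eq:keep} shows that bidder $i$ is offered exactly $O_i$ and buys all of it.

\begin{thebibliography}{99}
\small

\bibitem{AFSZ} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

\bibitem{BDO} M.~Babaioff, S.~Dobzinski, and S.~Oren. Combinatorial auctions with endowment effect. In \emph{EC}, 2018.

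\bibitem{BM} S.~Bikhchandani and J.~W. Mamer. Competitive equilibrium in an exchange economy with indivisibilities. \emph{Journal of Economic Theory}, 74(2), 1997.

\bibitem{BL} Y.~Bilu and N.~Linial. Are stable instances easy? In \emph{Innovations in Computer Science}, 2010. arXiv:0906.3162.

\bibitem{CRV} V.~Chatziafratis, T.~Roughgarden, and J.~Vondr\'ak. Stability and recovery for independence systems. In \emph{ESA}, 2017. arXiv:1705.00127.

\bibitem{DNS} S.~Dobzinski, N.~Nisan, and M.~Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. \emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem{EFF} T.~Ezra, M.~Feldman, and O.~Friedler. A general framework for endowment effects in combinatorial markets. In \emph{EC}, 2020. arXiv:1903.11360.

\bibitem{EFNTW} T.~Ezra, M.~Feldman, E.~Neyman, I.~Talgam-Cohen, and S.~M. Weinberg. Settling the communication complexity of combinatorial auctions with two subadditive buyers. In \emph{FOCS}, 2019.

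\bibitem{Feige} U.~Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM Journal on Computing}, 39(1), 2009.

\bibitem{FV} U.~Feige and J.~Vondr\'ak. The submodular welfare problem with demand queries. \emph{Theory of Computing}, 6, 2010.

\bibitem{FF} G.~Fikioris and D.~Fotakis. Mechanism design for perturbation stable combinatorial auctions. arXiv:2006.09889, 2020.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, second edition, 1993.

\bibitem{KS} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5(4), 1992.

\bibitem{LS} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM}, 58(6), 2011.

\bibitem{MMV} K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan. Bilu--Linial stable instances of Max Cut and Minimum Multiway Cut. In \emph{SODA}, 2014. arXiv:1305.1681.

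\bibitem{MSV} V.~Mirrokni, M.~Schapira, and J.~Vondr\'ak. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In \emph{EC}, 2008.

\bibitem{NS} N.~Nisan and I.~Segal. The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129(1), 2006.

\bibitem{Raz} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106(2), 1992.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{The Proof of Theorem~\ref{thm:both}}
\label{app:both}

\begin{proof}[Proof of part (a)]
Draw $K=\lfloor e^{m/400}\rfloor$ independent uniformly random sets $X_1,\ldots,X_K\subseteq M$. For $s\ne t$, Hoeffding's inequality gives $\Pr[|X_t\setminus X_s|<m/5]\le e^{-m/200}$. So we can fix the sets such that $|X_t\setminus X_s|\ge m/5$ for all $s\ne t$. For $I,J\subseteq[K]$, let
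\[
 v_A(S)=\max_{s\in I}|S\cap X_s|,\qquad v_B(S)=\max_{t\in J}|S\setminus X_t|.
\]
Suppose that $I\cap J=\{u\}$, and let $\cO=(X_u,M\setminus X_u)$, with welfare $m$. Let $\cT$ differ from $\cO$ on $d\ge1$ items, and let $s$ and $t$ attain the two values in $\cT$. If $s=t$, both equal $u$, and $\sw(\cT)=m-d$. If $s\ne t$, the items of $X_t\setminus X_s$ count for neither bidder, and $\sw(\cT)\le m-m/5$.

Thus $\sw(\cO)-\sw(\cT)\ge\min\{d,m/5\}$. All singleton values are at most $1$. So a perturbation on at most $m/5$ pairs reduces this gap by at most $\delta\min\{d,m/5\}$. Since $\delta<1$, the profile is $(\gamma,m/5)$-stable. The reduction from Fact~\ref{f:disj} is now the same as in Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of part (b)]
Choose the owner of each item independently and uniformly, and call the resulting partition $\cO$. Let
\[
 w(S)=\min\Big\{|S|,\ \frac{|S|}{n}+\frac{m}{n^2}\Big\},\qquad v_i(S)=\max\{|S\cap O_i|,\ w(S)\}.
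\]
The function $w$ is concave and non-decreasing in $|S|$, and hence submodular. So each $v_i$ is XOS. Also, $\sw(\cO)=m$ and all singleton values are at most $1$.

With probability $1-o(1)$, every $O_i$ has at least $m/(2n)$ items. Then $w(S)\le(|S|+2|O_i|)/n$ for all $i$ and $S$. Since $n\ge3$, it follows that
\[
 v_i(S)\le|S\cap O_i|+\frac{|S\setminus O_i|+2|O_i\setminus S|}{n}.
\]
If $\cT$ differs from $\cO$ on $d\ge1$ items, this gives $\sw(\cT)+\delta\Lambda(\cT)\le m-d+3d/n+\delta d<m$. So the profile is jointly $\gamma$-stable with probability $1-o(1)$.

Now fix the coins of an algorithm that makes at most $q$ value queries, and answer all its queries according to $w$. This determines at most $q$ queries and one output, none of which depends on $\cO$. The true answer to a query $(i,S)$ differs from $w(S)$ only if $|S\cap O_i|>|S|/n+m/n^2$. By Hoeffding's inequality, this has probability at most $e^{-2m/n^4}$. So the algorithm outputs $\cO$ with probability at most $n^{-m}+qe^{-2m/n^4}$. Averaged over its coins, this probability must be at least $2/3-o(1)$. Hence $q=2^{\Omega(m)}$.
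\end{proof}

\end{document}
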